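# On the Minimum Width of a Boolean Threshold Autoencoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a Boolean threshold autoencoder can be narrower than its input in every hidden layer, and by how much. Let $W(n,D)$ be the least width with which every set of $n$ binary vectors of dimension $D$ can be encoded and decoded exactly, at any depth. For large $D$ and $D\le n\le 2^{D-1}$, we prove
$$\left\lfloor \frac{D^2}{n\log^{O(1)}D}\right\rfloor\ \le\ D-W(n,D)\ \le\ \frac{2D^2}{n}\log\frac{en}{D}.$$
Thus the largest $n$ for which width less than $D$ always suffices is $D^2$, up to polylogarithmic factors. The construction has a middle layer of the smallest possible size $\lceil\log n\rceil$. We also determine, up to polylogarithmic factors, how many nodes can be saved when errors are permitted.

**Keywords:** Neural networks, threshold functions, autoencoders, minimum width, recursive majority.

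## 1 Introduction

An *autoencoder* is a layered network in which an *encoder* maps each data vector to a short code and a *decoder* recovers the vector from that code. It is usually drawn as an hourglass, with every hidden layer narrower than the input.

Melkman et al. [11] studied autoencoders whose nodes compute Boolean threshold functions, and Akutsu and Melkman [1] continued this study. For $n$ arbitrary binary vectors of dimension $D$ and a middle layer of $d=\lceil\log n\rceil$ nodes, their constructions include:

- an autoencoder with layer sizes $D/n/d/n/D$ [11];
- a decoder of width $O(D)$ and depth $n+1$ [11];
- a constant-depth decoder of width $O(\sqrt{Dn})$ for $n>D$ [1].

Akutsu and Melkman also gave an $\Omega(\sqrt{Dn/d})$ lower bound on the number of decoder nodes. Later, Sun et al. [14] obtained related results for ReLU networks. Elser and Lal [6] observed experimentally that an autoencoder with a single hidden layer of $\log n$ nodes fails on random data.

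None of these Boolean constructions guarantees an hourglass once $n\ge D$. Nor does a lower bound on the number of nodes exclude one, since a narrow network can be deep. In this paper, we ask how narrow an autoencoder can be when its depth is unrestricted. We show that the number of nodes that can be saved, compared with width $D$, is $D^2/n$ up to polylogarithmic factors and rounding (Theorem 11). In particular, for large $D$:

- every set of at most $D^2/\log^{90}D$ vectors has an autoencoder of width less than $D$;
- for $n=\lceil D^\alpha\rceil$ with $1\le\alpha<2$, the worst-case minimum width is $D-D^{2-\alpha+o(1)}$;
- for $3D^2\log D\le n\le 2^{D-1}$, the worst-case minimum width is exactly $D$.

The lower bound is a counting argument, and our main contribution is the matching construction. Its difficulty lies in the output layer, even when only one node is to be saved. If we copy $D-1$ coordinates and fit the last one by a threshold function, we can handle only $O(D)$ random vectors [5]. To approach $D^2$ vectors, many output nodes must help to store the missing coordinate. Yet they cannot communicate, and each has its own coordinate to produce.

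We use a tree of majority gates to define a bijection of the cube that one threshold layer can invert. Each output node additionally has a *hint*, a linear prediction of its coordinate, which it consults only on a small fraction of the data. A correct hint gives a data vector a second code. The choices between first and second codes then carry the missing coordinates.

Several ingredients are known. Reversible gates with majority outputs appear in [15], and the correlation estimate in Lemma 7 is a form of the noise sensitivity of recursive majority [4]. The hints use the projection rule for associative memories [12], with the diagonal removed as in [9]. The problem for the output layer is related to sign rank: if its inputs could be real, then $(1/2+o(1))D$ inputs would suffice whenever $\log n=o(D)$ [2].

## 2 Preliminaries

We write binary values as $\pm1$, with $1$ meaning true, and $\log$ means $\log_2$. Put $\operatorname{sgn}(r)=1$ for $r\ge0$ and $\operatorname{sgn}(r)=-1$ otherwise. A *threshold function* has the form $\operatorname{sgn}(\ell(\mathbf z))$ with $\ell$ affine. On a finite cube, this is equivalent to the definition in [1] using values $0,1$ and integer weights.

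A *threshold layer* is a map $\{\pm1\}^{w}\to\{\pm1\}^{w'}$ whose coordinates are threshold functions. A *Boolean threshold network* (BTN) is a composition of threshold layers, and its *depth* is the number of maps composed. Its *width* is the largest number of nodes in a hidden layer, that is, a layer other than the input and the output.

Throughout, $X_n=\{\mathbf x^0,\dots,\mathbf x^{n-1}\}$ is a set of $n$ distinct vectors in $\{\pm1\}^D$.

**Definition 1.** A *perfect autoencoder* for $X_n$ is a BTN that maps each $\mathbf x^i$ to itself and has a hidden layer designated as the *middle layer*. We denote by $W(n,D)$ the least $w$ such that every $X_n$ has a perfect autoencoder of width at most $w$. A threshold layer *covers* $X_n$ if its image contains $X_n$.

The output layer of a perfect autoencoder must cover $X_n$. Let $M$ denote the majority of three bits.

**Example 2.** Consider the threshold layer with inputs $a,b,c$ and outputs
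$$y_1=M(b,-c,a),\quad y_2=M(-b,c,a),\quad y_3=M(b,c,a),\quad y_4=M(-b,-c,a).$$
The following table shows that it covers all eight vectors with $y_1y_2y_3y_4=-1$. On this set, no coordinate is a threshold function of the other three.

| | $y_1$ | $y_2$ | $y_3$ | $y_4$ |
|---|---|---|---|---|
| $b=c$ | $a$ | $a$ | $b$ | $-b$ |
| $b\ne c$ | $b$ | $-b$ | $a$ | $a$ |

A *literal* is a variable or its negation. The next lemma is the usual argument that decision lists are threshold functions [3].

**Lemma 3.** *If $f$ is a threshold function and $u,v$ are literals, then $u\wedge f$, $u\vee f$ and $M(u,v,f)$ are threshold functions.*

*Proof.* Write $f=\operatorname{sgn}(\ell)$ with $0<|\ell|<1$ on the cube. The three functions are $\operatorname{sgn}(u-1+\ell)$, $\operatorname{sgn}(u+1+\ell)$ and $\operatorname{sgn}(u+v+\ell)$. ∎

## 3 A Lower Bound on the Width of the Decoder

As in [1], we count the data sets that a decoder can produce. Here we count only the possibilities for its last step, so the bound does not depend on the depth.

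**Theorem 4.** *Let $D\le n\le2^{D-1}$, and let $k\ge1$ be an integer. If every $X_n$ is covered by a threshold layer with at most $D-k$ inputs, then*
$$k\le\frac{2D^2}{n}\log\frac{en}{D}.$$

*Proof.* Since $1-r\ge4^{-r}$ for $0\le r\le1/2$, the number of ordered lists of $n$ distinct vectors is
$$\prod_{i=0}^{n-1}(2^D-i)\ \ge\ 2^{nD-n^2/2^D}\ \ge\ 2^{nD-n/2}.$$
We may assume that the layer has exactly $D-k$ inputs. There are at most $2^{n(D-k)}$ lists of preimages. Threshold functions of $D-k$ variables have VC dimension at most $D$. Hence, by Sauer's lemma [13], an output node realizes at most $\sum_{j\le D}\binom nj\le(en/D)^D$ sign patterns on a fixed list. Therefore
$$2^{nD-n/2}\le2^{n(D-k)}(en/D)^{D^2}.\tag{1}$$
Taking logarithms and using $k/2\le k-1/2$ proves the claim. ∎

**Remarks:**

- The bound applies to the last hidden layer even if all other layers are arbitrarily wide.
- For large $D$ and $n\ge3D^2\log D$, the right-hand side is less than $1$. Some $X_n$ then requires width $D$.

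## 4 Decoder with Width $D-\lfloor D^2/(n\log^{90}D)\rfloor$

We construct the output layer in Sections 4.1–4.3 and the remaining layers in Section 4.4.

### 4.1 Case of a Single Tree

For $t\ge1$, define a rooted tree $T_t$ as follows. The root has *order* $t$. A vertex of order $i\ge1$ has three children, of orders $i-2$, $i-2$ and $i-1$, respectively. Vertices of order $0$ or $-1$ are leaves.

For a leaf $\lambda$, let $\Pi(\lambda)$ be the set of internal vertices on the path from the root to $\lambda$, so $|\Pi(\lambda)|\le t$. For $v\in\Pi(\lambda)$, put $q_v=1/4$ if the path continues to the first or second child of $v$, and $q_v=1/2$ otherwise. Then
$$\prod_{v\in\Pi(\lambda)}q_v\in\{2^{-t},2^{-t-1}\}.\tag{2}$$
These products sum to $1$ over all leaves, so $T_t$ has at most $2^{t+1}$ leaves.

An *assignment* $\mathbf y$ gives a value $y_\lambda\in\{\pm1\}$ to each leaf. Each internal vertex takes the majority of its children's values. The *code* of $\mathbf y$ consists of the root value $a$ and two bits for each internal vertex $v$. If the children of $v$ have values $y_1,y_2,y_3$, these bits are
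$$(b_v,c_v)=\begin{cases}(y_1,y_2),&y_1\ne y_2,\\(y_3,y_3),&y_1=y_2.\end{cases}$$
The code has exactly as many bits as the tree has leaves. As in Example 2, the children are recovered from the value $y_v$ of $v$ by
$$y_1=M(b_v,-c_v,y_v),\qquad y_2=M(-b_v,c_v,y_v),\qquad y_3=M(b_v,c_v,y_v).\tag{3}$$
Composing these formulas along $\Pi(\lambda)$ gives a function $F_\lambda$ with $y_\lambda=F_\lambda(\mathbf b,\mathbf c;a)$.

For $v\in\Pi(\lambda)$, define the *sibling condition* at $v$ by the following table.

| The path continues to | Sibling condition |
|---|---|
| child 1 | $y_2=-1$ and $y_3=1$ |
| child 2 | $y_1=-1$ and $y_3=1$ |
| child 3 | $y_1\ne y_2$ |

The leaf $\lambda$ is *open* if all its sibling conditions hold, and *nearly open* if at most one fails. The conditions at different vertices of $\Pi(\lambda)$ depend on disjoint sets of leaves, and none depends on $\lambda$ itself. If $\lambda$ is open, then every vertex of $\Pi(\lambda)$ has value $y_\lambda$. An assignment is *flexible* if it has an open leaf of value $1$, in which case $a=1$.

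Now take another input bit $s$, called a *switch*. For each leaf, take a threshold function $h_\lambda$ of some further inputs, called its *hint*. Define the output node of $\lambda$ by
$$G_\lambda=F_\lambda\Bigl(\mathbf b,\mathbf c;\ a\vee\Bigl(s\wedge h_\lambda\wedge\bigwedge_{v\in\Pi(\lambda):\,q_v=1/4}b_v\Bigr)\Bigr).\tag{4}$$
Repeated use of Lemma 3, starting from $h_\lambda$, shows that $G_\lambda$ is a single threshold function.

**Lemma 5.** *Fix an assignment $\mathbf y$ and the values of the hints.*

1. *If $s=-1$, then the code of $\mathbf y$ produces the output $(G_\lambda)_\lambda=\mathbf y$.*
2. *If $s=1$ and $h_\lambda=y_\lambda$ for every nearly open leaf, then the code of $\mathbf y$ produces $\mathbf y$.*
3. *Under the assumptions of part 2, if $\mathbf y$ is flexible, then a second code, with $a=-1$, also produces $\mathbf y$.*

*Proof.* We first show that, on the code of any assignment $\mathbf y$,
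$$G_\lambda=\begin{cases}s\wedge h_\lambda,&\text{if $\lambda$ is open and }y_\lambda=-1,\\ y_\lambda,&\text{otherwise.}\end{cases}\tag{5}$$
Call a majority in (3) *tied* if its first two arguments differ. A tied majority returns its third argument, and any other majority ignores it.

Suppose that $\lambda$ is open and $y_\lambda=-1$. All vertices of the path have value $-1$. Where $q_v=1/2$, we have $b_v\ne c_v$. Where $q_v=1/4$, the children have values $(-1,-1,1)$, so $b_v=c_v=1$. Thus every majority on the path is tied, and (4) equals $s\wedge h_\lambda$.

Conversely, suppose that $G_\lambda\ne y_\lambda$. Then every majority on the path is tied, and the last argument in (4) differs from $a$. Hence $a=-1$, all vertices of the path (including $\lambda$) have value $-1$, and $b_v=1$ wherever $q_v=1/4$. At such a vertex, the tie gives $c_v=b_v=1$, so the children have values $(-1,-1,1)$. Where $q_v=1/2$, the tie gives $y_1\ne y_2$. So $\lambda$ is open and $y_\lambda=-1$. This proves (5), and parts 1 and 2 follow.

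For part 3, let $\lambda$ be open with $y_\lambda=1$, and obtain $\mathbf y'$ by changing this leaf to $-1$. The leaf $\lambda$ is still open, so the code of $\mathbf y'$ has $a=-1$. On this code, (5) gives $G_\lambda=h_\lambda=1$.

Now let $\mu\ne\lambda$. Changing $\lambda$ affects at most one sibling condition of $\mu$. Therefore, if $\mu$ is open in $\mathbf y'$, it is nearly open in $\mathbf y$, and $h_\mu=y_\mu=y'_\mu$. In either case of (5), we get $G_\mu=y_\mu$. ∎

### 4.2 Random Assignments

We next show that flexible assignments are fairly common, although each individual hint is rarely needed.

**Lemma 6.** *A uniformly random assignment of $T_t$ is flexible with probability at least $1/(2(t+1))$.*

*Proof.* The value of each vertex is uniform. Let $p_t$ be the probability of being flexible given that the root has value $1$, with $p_{-1}=p_0=1$ for a single leaf.

Given root value $1$, the four possible triples of child values are equally likely. Only $(1,-1,1)$ and $(-1,1,1)$ permit flexibility. In these two cases, the assignment is flexible exactly when at least one of the two subtrees of value $1$ is flexible. Hence
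$$p_t=\tfrac12\bigl(1-(1-p_{t-2})(1-p_{t-1})\bigr).$$
If $p_{t-2},p_{t-1}\ge1/t$, then $p_t\ge1/t-1/(2t^2)\ge1/(t+1)$. The claim follows by induction. ∎

**Lemma 7.** *Suppose that $T_t$ has $m\le N/2$ leaves, and fix $\mathbf x,\mathbf x'\in\{\pm1\}^N$. Choose a uniformly random injection $\iota$ from the leaves to the $N$ coordinates, and independent uniform signs $\sigma_j$. Put*
$$y_\mu=\sigma_{\iota(\mu)}x_{\iota(\mu)},\qquad y'_\mu=\sigma_{\iota(\mu)}x'_{\iota(\mu)}.$$
*Then each leaf $\lambda$ is nearly open in $\mathbf y$ with probability at most $4t2^{-t}$. If $|\mathbf x\cdot\mathbf x'|\le(1-2\delta)N$ with $0<\delta\le1/2$, then $\lambda$ is nearly open in both $\mathbf y$ and $\mathbf y'$ with probability at most $768\,t^24^{-t}\delta^{-8}$.*

*Proof.* The assignment $\mathbf y$ is uniform. Its sibling conditions along $\Pi(\lambda)$ are therefore independent and have probabilities $q_v$. The first bound follows from (2) and a union bound over the vertex that is allowed to fail.

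For the second bound, we first pass to independent leaves. Let $p\in(0,1)$ be the fraction of coordinates on which $\mathbf x$ and $\mathbf x'$ agree. The indicators of the events $y_\mu=y'_\mu$ are jointly independent of $\mathbf y$. They are distributed as the first $m$ of $N$ independent Bernoulli($p$) variables conditioned on having sum $pN$. Removing this conditioning costs a factor of at most
$$\frac{\max_j\Pr[\mathrm{Bin}(N-m,p)=j]}{\Pr[\mathrm{Bin}(N,p)=pN]}\ \le\ \sqrt{\frac{\pi}{8(N-m)p(1-p)}}\cdot\sqrt{8Np(1-p)}\ <\ 3.$$
Here the denominator is at least $(8Np(1-p))^{-1/2}$ by [10, Ch. 10, Lemma 7]. The numerator is bounded by Fourier inversion, using $|1-p+pe^{\mathrm i\omega}|\le\exp(-2p(1-p)\omega^2/\pi^2)$ for $|\omega|\le\pi$.

We may thus work with independent pairs $(y_\mu,y'_\mu)$ having uniform marginals and $|\mathbb E\,y_\mu y'_\mu|\le\rho_0:=1-2\delta$. Recall that
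$$M(y_1,y_2,y_3)=(y_1+y_2+y_3-y_1y_2y_3)/2.$$
If the children of $v$ have correlations $\gamma_1,\gamma_2,\gamma_3$ between the two assignments, then $v$ has correlation $(\gamma_1+\gamma_2+\gamma_3+\gamma_1\gamma_2\gamma_3)/4$. Define $\rho_{r+1}=(3\rho_r+\rho_r^3)/4\le\rho_r$. By induction, every vertex of order at least $2r-1$ has correlation at most $\rho_r$ in absolute value.

For $\psi(\rho)=(1+\rho)/(1-\rho)$, we have
$$\frac{\psi(\rho_r)}{\psi(\rho_{r+1})}=\frac{4+\rho_r+\rho_r^2}{4-\rho_r+\rho_r^2}\ge1+\frac{\rho_r}{2}\ge\sqrt{1+\rho_r}.$$
Since $\psi(\rho_r)\ge1$, multiplying these inequalities gives
$$\prod_{r\ge0}(1+\rho_r)\le\psi(\rho_0)^2\le\delta^{-2}.\tag{6}$$

Let $v\in\Pi(\lambda)$ have order $2r+1$ or $2r+2$, and let $\gamma,\gamma'$ be the correlations of its two children off the path. The sibling condition at $v$ holds in both assignments with probability $(1+\gamma)(1+\gamma')/16$ if $q_v=1/4$, and $(1+\gamma\gamma')/4$ if $q_v=1/2$. Both quantities are at most $q_v^2(1+\rho_r)^2$. These events are independent along the path, and each $r$ occurs at most twice.

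There are at most $t^2$ choices for the vertices allowed to fail in $\mathbf y$ and in $\mathbf y'$. For each choice, (2) and (6) show that all other conditions hold in both assignments with probability at most $16^2\cdot4^{-t}\delta^{-8}$. Multiplying by $3t^2$ completes the proof. ∎

### 4.3 General Case

Let $D$ be sufficiently large, let $n\ge D$, and suppose that $k=\lfloor D^2/(n\log^{90}D)\rfloor\ge1$. Put $L=\lceil\log D\rceil$ and
$$J=3L,\quad N=\Bigl\lfloor\frac D{4L}\Bigr\rfloor,\quad R=L^5,\quad\theta=\frac{L^4}4,\quad\delta=L^{-8},\quad t=\Bigl\lceil\log\frac{L^{80}n}{D}\Bigr\rceil.$$

Fix $J$ disjoint sets of $N$ coordinates, called *pools*. Outside the pools, fix $k$ disjoint *groups* of $J+1$ coordinates. This is possible because $k(J+1)\le D/4$. The coordinates in the groups are called *omitted*.

For each omitted coordinate and each pool, take $R$ copies of $T_t$. The number of leaves belonging to one pool is at most
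$$k(J+1)R\,2^{t+1}\le16kL^{86}n/D=O(D/L^4)\le N/2.$$
This inequality also gives $t+1\le L$.

Independently for each pool, choose a uniformly random injection $\iota$ from its leaves to its coordinates. Coordinates that are neither omitted nor occupied by a leaf are called *copied*. Also choose independent uniform signs $\sigma_j$, and put $u^i_j=\sigma_jx^i_j$. It suffices to cover the vectors $\mathbf u^i$, because the negation of a threshold function is a threshold function. Each $\mathbf u^i$ induces an assignment of every tree.

The layer has the following inputs:

- one bit $z_j$ for each copied coordinate $j$;
- the code bits of each tree;
- one switch for each pair of a group and a pool, shared by all trees belonging to that pair.

Each group omits $J+1$ coordinates and adds $J$ switches. Hence there are exactly $D-k$ inputs.

The output at a copied coordinate $j$ is $z_j$. The output at $\iota(\lambda)$ is $G_\lambda$ from (4). The output at an omitted coordinate $j$ is
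$$\operatorname{sgn}\Bigl(\theta+\sum_\tau a_\tau\Bigr),\tag{7}$$
where $\tau$ ranges over the $JR$ trees of $j$, and $a_\tau$ is the root bit of $\tau$.

It remains to define the hints. Fix a pool $P$, and set
$$\Delta(i,i')=\frac1N\min\bigl\{\operatorname{dist}(\mathbf x^i|_P,\mathbf x^{i'}|_P),\ \operatorname{dist}(\mathbf x^i|_P,-\mathbf x^{i'}|_P)\bigr\},$$
where $\operatorname{dist}$ is the Hamming distance. This function satisfies the triangle inequality, and it is unchanged if the $\mathbf x^i$ are replaced by the $\mathbf u^i$. For a leaf $\lambda$ of this pool, define:

- $A_\lambda$, the set of indices $i$ for which $\lambda$ is nearly open in $\mathbf u^i$;
- $B_\lambda$, a maximal subset of $A_\lambda$ with pairwise distances $\Delta>2\delta$, chosen greedily in index order;
- $U_\lambda$, the set of coordinates of $P$ not occupied by leaves other than $\lambda$;
- $Q^\lambda$, the orthogonal projection of $\mathbb R^{U_\lambda}$ onto the span of $\{\mathbf u^i|_{U_\lambda}:i\in B_\lambda\}$.

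All coordinates of $U_\lambda$ except $\iota(\lambda)$ are copied, so we may define
$$h_\lambda=\operatorname{sgn}\Bigl(\sum_{l\in U_\lambda\setminus\{\iota(\lambda)\}}Q^\lambda_{\iota(\lambda),l}\,z_l\Bigr).$$
We say that $\lambda$ *misleads* $i$ if $i\in A_\lambda$ and the hint, evaluated at $z_l=u^i_l$, differs from $u^i_{\iota(\lambda)}$. A pool is *good* for an index $i$ and a group if no leaf belonging to that pool and group misleads $i$.

**Lemma 8.** *For any fixed index and group, each pool is good with probability at least $1/2$, independently of the other pools.*

*Proof.* The event depends only on the signs and the injection in that pool, which gives independence.

Fix $i$ and a leaf $\lambda$. Condition on the signs and on the positions of all other leaves. This determines $A_\lambda$, $B_\lambda$, $U_\lambda$ and $Q=Q^\lambda$, because being nearly open does not depend on the leaf's own value. The position $\iota(\lambda)$ remains uniform on $U_\lambda$, and $|U_\lambda|\ge N/2$.

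Suppose that $i\in A_\lambda$, and write $\mathbf u=\mathbf u^i|_{U_\lambda}$. By maximality, some $i'\in B_\lambda$ has $\Delta(i,i')\le2\delta$. Thus one of $\pm\mathbf u^{i'}|_{U_\lambda}$ differs from $\mathbf u$ in at most $2\delta N$ coordinates, and $\|\mathbf u-Q\mathbf u\|^2\le8\delta N$. For $j\in U_\lambda$, put
$$\eta_j=u_j-\sum_{l\ne j}Q_{jl}u_l=(\mathbf u-Q\mathbf u)_j+Q_{jj}u_j.$$
If $\iota(\lambda)=j$ and the hint is wrong, then $|\eta_j|\ge1$. Since $0\le Q_{jj}\le1$ and $\operatorname{tr}Q\le|B_\lambda|$,
$$\sum_j\eta_j^2\le16\delta N+2|B_\lambda|.$$
So the conditional probability that $\lambda$ misleads $i$ is at most $32\delta+4|B_\lambda|/N$.

At most one member of $B_\lambda$ is within distance $\delta$ of $i$. Therefore
$$|B_\lambda|\le1+\bigl|\{i'\in A_\lambda:\Delta(i,i')>\delta\}\bigr|.$$
Lemma 7 applies to the restrictions to $P$ of every pair with $\Delta(i,i')>\delta$. Removing the conditioning, we obtain
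$$\begin{aligned}
\Pr[\lambda\text{ misleads }i]
&\le\Bigl(32\delta+\frac4N\Bigr)\Pr[i\in A_\lambda]+\frac4N\sum_{i':\,\Delta(i,i')>\delta}\Pr[i,i'\in A_\lambda]\\
&\le\Bigl(32\delta+\frac4N\Bigr)4t2^{-t}+\frac{4n}N\cdot768\,t^24^{-t}\delta^{-8}.
\end{aligned}$$
At most $(J+1)R2^{t+1}\le8L^62^t$ leaves belong to the given group and pool. Since $t\le L$, the probability that one of them misleads $i$ is
$$O\Bigl(L^7\delta+\frac{L^7}N+\frac{L^8n}{N2^t\delta^8}\Bigr)=O\Bigl(\frac1L+\frac{L^8}D+\frac1{L^7}\Bigr).$$
This is at most $1/2$ for large $D$. ∎

We claim that the random choices can be fixed so that the following hold for every index $i$.

- **(a)** Every group has a good pool.
- **(b)** For every omitted coordinate and every pool, more than $\theta$ of the corresponding $R$ trees are flexible in $\mathbf u^i$.
- **(c)** For every omitted coordinate, the root values of its $JR$ trees in $\mathbf u^i$ have sum in $[-\theta,\theta]$.

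By Lemma 8, condition (a) fails somewhere with probability at most $nk2^{-J}\le1/D$.

For fixed $i$, the trees have independent uniform assignments. By Lemma 6, the expected number of flexible trees in (b) is at least $R/(2L)=2\theta$. Hoeffding's inequality [7] therefore bounds the probability of an individual failure of (b) by $e^{-2\theta^2/R}=e^{-L^3/8}$. It bounds that of an individual failure of (c) by $2e^{-\theta^2/(2JR)}=2e^{-L^2/96}$. There are at most $D^3$ instances of each condition, so the total failure probability tends to zero. This proves the claim.

We can now give a preimage of $\mathbf u^i$.

1. Set $z_j=u^i_j$ at every copied coordinate.
2. For each group, choose a good pool. Set the corresponding switch to $1$ and the other switches of the group to $-1$.
3. Give every tree the code of its assignment.
4. For each omitted coordinate $j$ with $u^i_j=-1$, take its flexible trees in the chosen pool and replace their codes by the second codes of Lemma 5.

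The copied outputs are correct. The hints depend only on the copied bits, so Lemma 5 shows that all leaf outputs are correct as well.

Finally, consider an omitted coordinate $j$. By (c), the argument of (7) lies in $[0,2\theta]$ after step 3. If $u^i_j=1$, it stays there and the output is $1$. If $u^i_j=-1$, then by (b), step 4 changes more than $\theta$ of its root bits from $1$ to $-1$. The argument becomes negative, and the output is $-1$.

Since the identity layer handles the case $k=0$, we have proved the following.

**Theorem 9.** *For sufficiently large $D$ and $n\ge D$, every $X_n$ is covered by a threshold layer with $D-\lfloor D^2/(n\log^{90}D)\rfloor$ inputs.*

### 4.4 The Remaining Layers

**Proposition 10.** *Suppose that a threshold layer with $w>d=\lceil\log n\rceil$ inputs covers $X_n$, and that $w=D$ or $w\ge\pi\sqrt D\ln n$. Then $X_n$ has a perfect autoencoder of depth at most $4n+4$ with layer sizes*
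$$D/w/\cdots/w/d/w/\cdots/w/D.$$

*Proof.* First, some threshold layer with $w$ outputs is injective on $X_n$. For $w=D$, take the identity. Otherwise, use independent random hyperplanes through the origin, much as in [11, Theorem 5]. Distinct vertices of the cube make an angle of at least $2/\sqrt D$, so a hyperplane with a Gaussian normal separates them with probability at least $2/(\pi\sqrt D)$. The expected number of pairs separated by none of the $w$ hyperplanes is at most $\binom n2n^{-2}<1$.

Second, for $\mathbf p,\mathbf q\in\{\pm1\}^w$, consider the *move* that sends $\mathbf p$ to $\mathbf q$ and fixes all other points. (These maps are the idempotent generators studied by Howie [8].) Its $j$th coordinate is $z_j$ if $p_j=q_j$, and otherwise it is
$$q_j\cdot\Bigl(q_jz_j\vee\bigwedge_l p_lz_l\Bigr).$$
By Lemma 3, a move is a threshold layer.

As $n<2^w$, any list of $n$ distinct points can be sent to any other such list by at most $2n$ moves. Indeed, treat the points in order. If another point occupies the destination of the current one, first move that other point to an unoccupied position. Then move the current point to its destination. Points already placed are never disturbed.

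Now apply the injective layer, and move the image of $\mathbf x^i$ to the $d$-bit representation of $i$, padded with constants. Delete the padding to obtain the middle layer, and restore it in the next layer. Move the resulting points to preimages of the $\mathbf x^i$ under the covering layer, and apply that layer. ∎

Let $D\le n\le2^{D-1}$, and let $w$ be the number of inputs in Theorem 9. Either $w=D$, or else $n\le D^2$ and $w\ge D/2$. In both cases, Proposition 10 applies for large $D$. Together with Theorem 4, this gives our main result.

**Theorem 11.** *For sufficiently large $D$ and all $n$ with $D\le n\le2^{D-1}$,*
$$D-\frac{2D^2}{n}\log\frac{en}{D}\ \le\ W(n,D)\ \le\ D-\left\lfloor\frac{D^2}{n\log^{90}D}\right\rfloor.$$
*The upper bound is achieved with depth at most $4n+4$ and a middle layer of $\lceil\log n\rceil$ nodes.*

The same bounds describe how much compression is possible when the decoder has no hidden layer and the encoder is unrestricted. Theorem 4 still applies. Conversely, an encoder can compute the $n$ indicators of the data vectors, and then obtain each bit of the required preimage as a disjunction of indicators.

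**Corollary 12.** *In the range of Theorem 11, let $d^*$ be the least integer such that every $X_n$ has a perfect autoencoder with $d^*$ middle nodes and a decoder of depth one. Then $d^*$ satisfies both bounds of Theorem 11, and the architecture $D/n/d^*/D$ suffices.*

## 5 Approximate Decoders

Following [1], define the *error* of an autoencoder as the average, over $X_n$, of the Hamming distance between its input and its output. Let $W_\varepsilon(n,D)$ be the least width with which every $X_n$ can be handled with error at most $\varepsilon$. We assume $1\le\varepsilon\le D/4$.

One way to save nodes is to discard $\lfloor2\varepsilon\rfloor$ coordinates and output the more frequent value of each. This needs a single hidden layer and has error at most $\varepsilon$. Another is to use the perfect autoencoder of Theorem 11.

The better of these two methods is nearly optimal. Suppose that width $D-k$ suffices, with $k\ge1$. A list of data vectors is determined by the list of outputs and the at most $\varepsilon n$ positions in which the outputs are wrong. There are at most
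$$\sum_{j\le\varepsilon n}\binom{nD}{j}\le(eD/\varepsilon)^{\varepsilon n}$$
such sets of positions. Hence (1) remains valid with this additional factor on its right-hand side. Taking logarithms as before, we obtain the following theorem.

**Theorem 13.** *For sufficiently large $D$, $D\le n\le2^{D-1}$ and $1\le\varepsilon\le D/4$,*
$$\max\left\{\left\lfloor\frac{D^2}{n\log^{90}D}\right\rfloor,\lfloor2\varepsilon\rfloor\right\}\ \le\ D-W_\varepsilon(n,D)\ \le\ \frac{2D^2}{n}\log\frac{en}{D}+2\varepsilon\log\frac{eD}{\varepsilon}.$$
*Thus $D-W_\varepsilon(n,D)$ equals $D^2/n+\varepsilon$ up to factors polylogarithmic in $D$.*

## 6 Concluding Remarks

We have determined, up to polylogarithmic factors, how much narrower than its input a Boolean threshold autoencoder can be. The limit is set by the roughly $D^2$ weights of the output layer, and it can be approached for every data set, without any assumption of randomness or separation.

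The result is asymptotic, and we have not optimized the exponent $90$. The exact order of the largest $n$ with $W(n,D)<D$ remains open. Our encoders are also either deep or wide. We do not know whether the three-layer architecture $D/(D-1)/D$ can handle every set of $D^{2-o(1)}$ vectors.
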